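# Weighted Mean Shift with Heavy-Tailed Marks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the marks of a sample are unbounded, a single observation can create a mode of the weighted kernel estimator. We ask whether the weighted mean shift algorithm runs into these spurious modes. We show that its destination converges in law to the endpoint of a gradient path killed at a random place, and we identify the killing rate. The number of moments needed to rule out spurious modes grows linearly with the dimension, but the number needed by the algorithm does not. Three moments suffice for consistent destinations, and two suffice for consistent mode clustering at the usual bandwidths. Neither number can be lowered. In particular, the clustering can be consistent while spurious modes fill the support.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\in\mathbb R^d$, $d\ge2$, has density $p$ and the mark $Y$ is positive. Chen, Genovese and Wasserman [1] study the *generalized density* $f(x)=\mathbb E(Y\mid X=x)\,p(x)$ through the estimator
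$$\hat f_n(x)=\frac1{nh^d}\sum_{i=1}^nY_iK\Big(\frac{x-X_i}h\Big),\tag{1}$$
where $K$ is the standard Gaussian density. They find modes and clusters with a weighted mean shift algorithm. Their theory assumes that $Y$ is bounded.

Marks such as masses and importance weights often have power tails. A mark of order $nh^{d+1}$ changes $\nabla\hat f_n$ by order one, and so can create a mode anywhere. This paper asks whether the algorithm notices such modes. If the tail has index $\alpha$, the answer is governed by
$$\tau_n=n\,(nh^{d+1})^{-\alpha},\qquad \lambda_n=h^{d-1}\tau_n,\qquad \pi_n=h^d\tau_n.\tag{2}$$
These are the orders of the numbers of such marks in a fixed ball, in a tube of width $h$, and in a ball of radius $h$. We obtain three results.

1. Spurious modes are governed by $\tau_n$. They become dense when $\tau_n\to\infty$ (Theorem 1).
2. The algorithm is governed by $\lambda_n$. It reaches the true mode when $\lambda_n\to0$ and stops at once when $\lambda_n\to\infty$. In between, it stops at a random point whose law we find (Theorem 2).
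3. If the conditional second moment of $Y$ is bounded and $nh^{d+4}\to\infty$, mode clustering is consistent in every dimension, and the modes that it finds converge at the rate of [1] (Theorem 4).

Earlier analyses of mean shift [1, 2, 3] rest on uniform convergence of the estimator and its derivatives. For regression, [4] assumes bounded responses or applies a bounded transformation to them; in our setting such a transformation would in general move the modes. Uniform rates for unbounded marks are given in [5], under $r>2$ conditional moments and $h^d\ge c(\log n/n)^{1-2/r}$. At the usual bandwidth $h=n^{-1/(d+6)}$ this requires $r>(d+6)/3$. Theorem 1 shows that any argument based on uniform convergence of the gradient must pay a price of this order. For unweighted data, [6] observes that clustering can be easier than density estimation, and [7] counts spurious modes. We know of no earlier result on whether the algorithm encounters them.

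Three ideas are borrowed. The description of critical points by a single large jump appears in the theory of heavy-tailed random fields [8]. The regime $\lambda_n\asymp1$ is the Boltzmann–Grad scaling of the Lorentz gas [9, 10]. Averaging of kernel noise along an integral curve is used in [11].

## 2 Methods

### 2.1 Weighted Mean Shift

Write $v=\nabla\log\hat f_n$ and $\bar v=\nabla\log f$. The weighted mean shift path of [1] is
$$x_{k+1}=\frac{\sum_iY_iX_iK((x_k-X_i)/h)}{\sum_iY_iK((x_k-X_i)/h)}=x_k+h^2v(x_k).\tag{3}$$
Jensen's inequality gives
$$\log\hat f_n(y)-\log\hat f_n(x)\ge v(x)\cdot(y-x)-\frac{|y-x|^2}{2h^2}.\tag{4}$$
Hence $\hat f_n\ge\hat f_n(x_k)$ on the whole polygon $x_k,x_{k+1},\dots$, and each step raises $\log\hat f_n$ by at least $\frac12|v(x_k)|\,|x_{k+1}-x_k|$. A bounded gradient iteration that ascends an analytic function in this sense converges ([12, Theorem 3.2]; see also [13]).

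We denote the limit by $\widehat{\mathsf{dest}}_n(x_0)$. Its population counterpart $\mathsf{dest}(x_0)$ is the limit of the gradient flow of $f$ from $x_0$. Mode clustering groups points that have the same destination.

### 2.2 Capture by a Single Mark

Put $x=X_i+hz$ and normalize by $|\nabla f(X_i)|$. The flow near one large mark then becomes
$$\dot z=\nu+a\nabla K(z)=\nu-aK(z)z,\tag{5}$$
where $\nu$ is the direction of $\nabla f(X_i)$ and $a=Y_i/(nh^{d+1}|\nabla f(X_i)|)$.

Let $a_*=1/\max|\nabla K|=(2\pi)^{d/2}e^{1/2}$. For $a<a_*$ the field has no zero. For $a>a_*$ it has exactly two, both nondegenerate: a sink $s_-\nu$ with $0<s_-<1$, and a saddle $s_+\nu$ with $s_+>1$ whose unstable direction is $\nu$.

For $b\perp\nu$, a contraction argument on a half-line $(-\infty,-T]$ gives a unique solution $z_{a,b}$ with $z_{a,b}(t)-b-t\nu\to0$ as $t\to-\infty$. It depends continuously on $(a,b)$, and its fate depends only on $a$ and $\rho=|b|$. Let $\mathcal C$ be the set of pairs $(a,\rho)$ for which it converges to the sink. Let $\mathcal E$ be the set for which it escapes, meaning $z_{a,b}(t)\cdot\nu\to\infty$. Define
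$$\Pi(\mathcal G)=\int_{\mathbb R^{d-1}}\int_0^\infty 1\{(a,|b|)\in\mathcal G\}\,\alpha a^{-\alpha-1}\,da\,db,\qquad \sigma=\Pi(\mathcal C).\tag{6}$$
The *capture cross-section* $\sigma$ depends only on $d$ and $\alpha$. Lemma 6 shows that $0<\sigma<\infty$.

## 3 Statistical Analysis

**General Assumptions.**

- **(A1)** $p$ is bounded, and there are $\alpha>1$ and $C$ with $\mathbb P(Y>y\mid X=x)\le Cy^{-\alpha}$ for all $x$ and $y>0$.
- **(A2)** $f$ has bounded continuous derivatives of orders $0$ to $3$, and its critical points in $\{f>0\}$ are nondegenerate.
- **(T)** As $y\to\infty$, $y^\alpha p(x)\mathbb P(Y>y\mid X=x)$ converges locally uniformly to a continuous function $q(x)$.
- **(H)** $h\to0$, $nh^{d+2}/\log(1/h)\to\infty$, and $\pi_n=O(h^c)$ for some $c>0$.

The second condition in (H) is the usual one for estimating a gradient. The third is automatic when $\alpha>2$, because
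$$(\pi_n,\lambda_n,\tau_n)=(nh^{d+2})^{1-\alpha}\,\big(h^{\alpha-2},\,h^{\alpha-3},\,h^{\alpha-d-2}\big).\tag{7}$$

### 3.1 Spurious Modes

**Theorem 1.** *Assume (A1–2), (T) and (H). Let $\mathbb D$ be a closed ball containing no critical point of $f$. If $\tau_n\to\tau<\infty$, the number of modes of $\hat f_n$ in $\mathbb D$ converges in law to a Poisson variable with mean*
$$\tau a_*^{-\alpha}\int_{\mathbb D}\frac{q(x)}{|\nabla f(x)|^{\alpha}}\,dx.$$
*If $\tau_n\to\infty$ and $\int_{\mathbb D}q>0$, this number tends to infinity in probability.*

Complete proofs of all theorems are in the appendices.

*Proof Outline.* The small marks estimate $\nabla f$ uniformly. Most large marks are isolated, and an isolated mark produces one mode when $a>a_*$. □

### 3.2 Destination of the Algorithm

**Theorem 2.** *Assume (A1–2) and (H). Let $\mathsf{dest}(x_0)=M\ne x_0$ be a mode of $f$, and let $\gamma:[0,\ell]\to\mathbb R^d$ be the gradient path from $x_0$ to $M$, parametrized by arc length.*

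*(a) If $\lambda_n\to0$, then $\widehat{\mathsf{dest}}_n(x_0)\to M$ in probability.*

*(b) If (T) holds and $\lambda_n\to\lambda\in(0,\infty)$, then $\widehat{\mathsf{dest}}_n(x_0)$ converges in law to $\gamma(S)$, where $S\in[0,\ell]$ and*
$$\boxed{\ \mathbb P(S>s)=\exp\Big(-\lambda\sigma\int_0^s\frac{q(\gamma(t))}{|\nabla f(\gamma(t))|^{\alpha}}\,dt\Big),\qquad 0\le s<\ell.\ }$$

*(c) If (T) holds, $q(x_0)>0$ and $\lambda_n\to\infty$, then $\widehat{\mathsf{dest}}_n(x_0)\to x_0$ in probability.*

*Proof Outline.* The noise in the Hessian may diverge under (H), so we cannot confine the path to a deterministic tube of width $h$. The path also depends on every large mark, including those ahead of it.

We therefore order the large marks by the value of $f$ at their locations. We measure the offset $\rho$ of each one from the path computed without it and without those above it. These offsets have Poisson statistics. The Gaussian decay of the kernel beats the exponential growth of perturbations, so the auxiliary path predicts how the true path arrives. Each encounter is then described by (5). □

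Since $|\nabla f(\gamma(s))|\le C(\ell-s)$ and $\alpha>1$, the integral in (b) diverges at $\ell$ when $q(M)>0$. In that case the limit is almost surely not a critical point of $f$.

**Corollary 3.** *Assume (A2) and that $p$ is bounded, and let $x_0$ be as in Theorem 2. If $\sup_x\mathbb E(Y^3\mid X=x)<\infty$, then $\widehat{\mathsf{dest}}_n(x_0)\to\mathsf{dest}(x_0)$ in probability whenever $h\to0$ and $nh^{d+2}/\log n\to\infty$. This is false if $3$ is replaced by any $r<3$.*

*Proof.* Assumption (A1) holds with $\alpha=3$, and (7) gives (H) and $\lambda_n\to0$. For the converse, take Pareto marks independent of $X$ with $\max(r,2)<\alpha<3$. Choose $nh^{d+2}=h^{-c}$ with $0<c<(3-\alpha)/(\alpha-1)$. Then $\lambda_n\to\infty$ and part (c) applies. □

By contrast, (7) and Theorem 1 show that ruling out spurious modes at all these bandwidths requires $\alpha\ge d+2$.

### 3.3 Mode Clustering

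Clustering asks for more than Theorem 2(a), since points in one basin must have exactly the same destination. Put
$$\delta_n=h^{-2}(nh^d)^{1/\alpha-1}.$$

**Theorem 4.** *(a) Assume (A1–2), with either $\alpha<2$, or $\alpha=2$ and $\sup_x\mathbb E(Y^2\mid X=x)<\infty$. Let $h\to0$ and $\delta_n\to0$. For each mode $M$ of $f$ there is, with probability tending to one, a mode $\hat M$ of $\hat f_n$ such that*
$$|\hat M-M|=O(h^2)+O_P(h\delta_n)$$
*and $\mathbb P(\widehat{\mathsf{dest}}_n(x)=\hat M)\to1$ for every $x$ with $\mathsf{dest}(x)=M$. The fraction of pairs of data points on which the estimated and true clusterings disagree tends to zero in probability.*

*(b) Let $p=K$, and let $Y$ be Pareto with index $\alpha\in(1,2)$, independent of $X$. There are $\delta>0$ and a nonempty open set $V$ such that, for the bandwidth with $\delta_n=\delta$,*
$$\liminf_n\mathbb P\big(\widehat{\mathsf{dest}}_n(x)\ne\widehat{\mathsf{dest}}_n(x')\big)>0\qquad\text{for all }x\in V,\ x'\in-V,$$
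*although $f$ has a single cluster.*

*Proof Outline.* Here the path does stay within $o(h)$ of the population iteration. Its error is controlled by time averages of the noise along that iteration, and these averages concentrate. Near $M$, the map (3) is a contraction. For (b), two marks on opposite sides of $M$ intercept the incoming paths. □

For $\alpha=2$, the condition $\delta_n\to0$ reads $nh^{d+4}\to\infty$, and $h\delta_n=(nh^{d+2})^{-1/2}$ is the rate obtained in [1] for bounded marks. The bandwidth in (b) satisfies $nh^{d+4}/\log n\to\infty$. Thus two moments cannot be replaced by fewer for this class of bandwidths.

## 4 Applications

Take $h=n^{-1/(d+6)}$, which optimizes the mode rate of [1], and Pareto marks independent of $X$ with $\alpha>6/5$. Then (H) holds, and the theorems give the following.

| Property | Governing quantity | Tail index |
|---|---|---|
| No spurious modes in $\mathbb D$ | $\tau_n=h^{5\alpha-d-6}$ | if and only if $\alpha>(d+6)/5$ |
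| Consistent destinations | $\lambda_n=h^{5\alpha-7}$ | if and only if $\alpha>7/5$ |
| Consistent clustering | $\delta_n=h^{4-6/\alpha}$ for $\alpha<2$ | if $\alpha>3/2$ |

For instance, let $d=3$ and $3/2<\alpha<9/5$. The number of modes of $\hat f_n$ in every fixed ball in $\{p>0\}$ diverges. Yet the algorithm, with no trimming or merging, clusters all but a vanishing fraction of the data correctly.

## 5 Conclusion

With heavy-tailed marks, the set of all modes of $\hat f_n$ and the modes reached from typical starting points are different estimators. The second needs much less integrability, because a path explores only a thin tube. We have found the threshold at which its destination fails and the limit law at that threshold. Our proofs use positive marks and the Gaussian kernel. We have not treated ridges or the subspace constrained algorithm.

## A Proof for Theorem 1

In all proofs, $n$ is large and $C,c>0$ are constants that may change from line to line. Put $N=nh^d$, $L=\log(1/h)$ and $A_i=Y_i/(Nh)$. Observation $i$ contributes $hA_iK((x-X_i)/h)$ to $\hat f_n$. By (A1),
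$$np(x)\,\mathbb P(A_i>a\mid X_i=x)\le C\tau_na^{-\alpha}.\tag{8}$$
Under (T), the left side equals $\tau_na^{-\alpha}(q(x)+o(1))$, locally uniformly in $x$ and $a>0$.

Call $X_i$ *heavy* if $A_i>L^{-2}$. Let $g$ be $\hat f_n$ with all heavy points deleted.

**Lemma 5.** *Assume (A1–2) and (H), and fix a closed ball $\mathbb K$. There are $k_0$ and $\epsilon_n\to0$, with $\epsilon_n\ge\sqrt h$, such that with probability tending to one:*

- *(i) $h^{-1}|g-f|+|\nabla g-\nabla f|+h\|\nabla^2g\|\le\epsilon_n$ on $\mathbb K$;*
- *(ii) $\sum_iA_i\le h^{-d-2}$;*
- *(iii) every ball of radius $hL^2$ centered in $\mathbb K$ contains at most $k_0$ heavy points.*

*Proof.* Markov's inequality gives (ii). For (iii), it suffices to check $O(h^{-d})$ balls of radius $2hL^2$. By (8), each has expected count at most $\pi_nL^C=O(h^c)$. A union bound succeeds once $ck_0>d$.

For $|\beta|\le2$, the quantity $h^{|\beta|-1}D^\beta g(x)$ is a sum of independent terms bounded by $CL^{-2}$. Integrating (A1) bounds its variance by
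$$V_n=\begin{cases}C/(Nh^2),&\alpha>2,\\ C\pi_n\log(1/(h\pi_n)),&\alpha\le2.\end{cases}$$
By (H), $V_nL\to0$. Apply Bernstein's inequality on a grid of mesh $h^{d+4}$, and use (ii) between grid points. The uniform deviation from the mean is then $O(\sqrt{V_nL}+L^{-1})$. The mean differs from $h^{|\beta|-1}D^\beta f$ by a smoothing error $O(h)$ and a truncation error $O(\pi_nL^{2\alpha-2})$. This proves (i). □

We use the following consequence of (ii) repeatedly. The heavy points farther than $hL/2$ from $x$ contribute at most $e^{-L^2/10}$ to $\hat f_n$ and its first two derivatives at $x$.

*Proof of Theorem 1.* Take $\mathbb K$ to contain a neighborhood of $\mathbb D$. By (i), every critical point of $\hat f_n$ in $\mathbb D$ lies within $hL$ of a heavy point.

Consider heavy points in $\mathbb K$ that lie within $hL$ of $\partial\mathbb D$ or within $hL^2$ of another heavy point. Their expected number is at most $\tau_n(h+\pi_n)L^C=o(\tau_n)$. For any other heavy $X_i\in\mathbb D$, put $a_i=A_i/|\nabla f(X_i)|$. Then
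$$\frac{\nabla\hat f_n(X_i+hz)}{|\nabla f(X_i)|}=\nu+a_i\nabla K(z)+o(1)\quad\text{in }C^1(|z|\le L).$$

Fix $\theta>0$. Such a point produces no mode if $a_i\le a_*-\theta$. By nondegeneracy of the zeros of (5), it produces exactly one if $a_*+\theta\le a_i\le1/\theta$. The expected number with any other value of $a_i$ is at most $\tau_n(C\theta+o(1))$.

Finally, the number of $X_i\in\mathbb D$ with $a_i>a_*$ is binomial with mean $\tau_n\big(a_*^{-\alpha}\int_{\mathbb D}q|\nabla f|^{-\alpha}+o(1)\big)$. Both claims follow on letting $\theta\to0$. □

## B Proof for Theorem 2

**Lemma 6.** *The sets $\mathcal C$ and $\mathcal E$ are open in $(0,\infty)\times[0,\infty)$, and the complement of their union is $\Pi$-null. For small $c_0>0$, $\{a\le c_0e^\rho\}\subset\mathcal E$. Moreover, $0<\sigma<\infty$.*

*Proof.* Along (5), the component of $z$ orthogonal to $\nu$ keeps its direction and does not grow. The component $z\cdot\nu$ increases at rate at least $1/2$ when it is negative or sufficiently large. So an orbit either escapes or is bounded in forward time. A bounded orbit converges to a zero, since (5) is a gradient flow with finitely many zeros. Openness follows from continuous dependence.

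Let $a>a_*$. The orbit with $b=0$ converges to the sink, so $\sigma>0$. An orbit with $b\ne0$ stays in a half-plane bounded by $\mathbb R\nu$. In this half-plane only one orbit converges to the saddle, and an orbit determines its $b$. So for each $a\ne a_*$, at most one $\rho$ gives a pair outside $\mathcal C\cup\mathcal E$.

As long as $|z-b-t\nu|\le1$, the integral of $|a\nabla K(z)|$ along the orbit is at most $Cae^{-\rho}$. If $a\le c_0e^\rho$, the first inequality therefore persists, and the orbit escapes. Hence $\sigma\le c_0^{-\alpha}\int e^{-\alpha|b|}db<\infty$. □

*Proof of Theorem 2.* Call $f(x)$ the *level* of $x$. Put $u_0=f(x_0)$, and let $\Gamma(u)$ be the point of level $u$ on the gradient path, extended slightly below $u_0$. Under (T), define
$$\kappa(u)=q(\Gamma(u))\,|\nabla f(\Gamma(u))|^{-\alpha-1}.$$

Fix $\bar u\in(u_0,f(M))$. Choose $r>0$ so that $f$ and $|\nabla f|$ are bounded away from zero on the $2r$-neighborhood $U$ of $\Gamma[u_0,\bar u]$. We work on the event of Lemma 5, with $\mathbb K$ containing $U$ and a neighborhood of the compact set $\{f\ge u_0/2\}$.

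Let $u_n\in[u_0,\bar u]$ satisfy
$$\lambda_n(u_n-u_0)=O(1),\qquad \lambda_n\sigma\int_{u_0}^{u_n}\kappa(u)\,du\to\Lambda.$$
In case (a), we take $\Lambda=0$ and do not use $\kappa$. Steps 1–4 prove the following claim.

**Claim.** *There are events $\Omega_n$ with $\mathbb P(\Omega_n)\to e^{-\Lambda}$ such that, for each $\theta>0$, the following holds with probability tending to one. On $\Omega_n$, some iterate is within $\theta$ of $\Gamma(u_n)$. Off $\Omega_n$, the destination is within $\theta$ of $\Gamma[u_0,u_n]$.*

**Step 1: auxiliary paths.** Delete from $\hat f_n$ all heavy points of level at least $u$. Let $(x^u_k)$ be the resulting path from $x_0$, taken to be constant if no observation remains.

Let $\zeta_u$ be its first iterate of level at least $u-hL^3$, and let $\xi_u$ be its first iterate of level at least $u$. If either does not exist, set it equal to $\Gamma(u)$. Also reset $\xi_u$ to $\Gamma(u)$ unless
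$$|\xi_u-\Gamma(u)|\le\epsilon_n^{1/2}\quad\text{and}\quad|f(\xi_u)-u|\le h^{3/2}.\tag{9}$$

Consider heavy points $X_i\in U$ whose level $w_i$ lies in $J=[u_0-hL^3,u_n+hL^3]$. Put
$$a_i=A_i/|\nabla f(X_i)|,\qquad\rho_i=|X_i-\xi_{w_i}|/h.$$
Let $c_0$ be small enough for Lemma 6 and for Step 3. Call such a point

- *strong* if $a_i>c_0e^{\rho_i}$;
- *relevant* if it is strong or $|X_i-\zeta_{w_i}|\le hL^4$;
- a *trap* if $(a_i,\rho_i)\in\mathcal C$.

Every trap is strong, by Lemma 6.

Freeze $\zeta_u$ and $\xi_u$, and use the coarea formula to integrate the intensity of heavy points over $\{f=u\}\cap U$. By (8), the intensity per unit level is $O(\lambda_n)$ for strong points and at most $\lambda_nL^C$ for relevant points.

Now assume (T), and let $\mathcal G\subset\{a>c_0e^\rho\}$ have $\Pi$-null boundary. The intensity per unit level of points with $(a_i,\rho_i)\in\mathcal G$ is
$$\lambda_n\big(\kappa(u)\Pi(\mathcal G)+o(1)\big),\tag{10}$$
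uniformly in $u\in J$ and in $\xi_u$ satisfying (9). Indeed, after centering at $\xi_u$ and dividing by $h$, the level set approaches a hyperplane through the origin. The law of the amplitude is given by (T), and (8) supplies the integrable bound $Ce^{-\alpha\rho}$.

Freezing is legitimate because $\zeta_u$ and $\xi_u$ do not depend on heavy points of level at least $u$. To compute an expected sum over $k$-tuples of heavy points, order the tuple by level and condition on the rest of the sample. Fix the $k$ levels, and integrate over locations and marks from the highest level to the lowest. At each stage the corresponding $\zeta$ and $\xi$ are fixed, so the uniform estimates above apply and multiply.

Since $\lambda_nhL^3\to0$, the $k$th factorial moment of the number of traps tends to $\Lambda^k$. This number is thus asymptotically Poisson with mean $\Lambda$. Let $\Omega_n$ be the event that it is zero. In case (a), the bound $O(\lambda_n)$ alone shows that there are no strong points, with probability tending to one.

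The same computation with $k=2$ bounds the expected number of pairs of relevant points with levels within $hL^3$ by $\pi_nL^C\to0$. Therefore, given $\varepsilon>0$, there are $m_0$ and a compact set $\mathcal Q\subset\mathcal C\cup\mathcal E$ such that, with probability at least $1-\varepsilon-o(1)$:

- (iv) there are at most $L^C$ relevant points, and their levels differ by more than $hL^3$;
- (v) there are at most $m_0$ strong points, and each has $(a_i,\rho_i)\in\mathcal Q$;
- (vi) no heavy point is within $hL^2$ of $x_0$, and no trap has level within $hL^3$ of $u_0$ or $u_n$.

For (v), use Lemma 6 to choose a finite union of closed boxes that covers all but a small $\Pi$-measure of the strong parameters. It remains to prove the claim deterministically under (i)–(vi), and then let $\varepsilon\to0$.

**Step 2: regular paths.** Call step $j$ *bad* if $|v(x_j)-\bar v(x_j)|>|\bar v(x_j)|/2$. Let $R$ be a constant, to be fixed in Step 4. Call the path *regular up to $k$* if:

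- for each $j<k$, $x_j$ is within $r$ of $\Gamma[u_0,\bar u]$, and $|v|+h\|\nabla v\|\le R$ on $B(x_j,h)$;
- at most $R/h$ of the steps $j<k$ are bad.

Suppose this holds and $f(x_k)\le u_n+hL^2$. Constants in this step may depend on $R$. A step that is not bad raises $f$ by at least $ch^2$. So for $j\le l\le k$,
$$|x_l-x_j|\le Rh^2(l-j),\qquad f(x_l)-f(x_j)\ge ch^2(l-j)-Ch.\tag{11}$$
We draw three consequences.

*Stability.* If $f(x_k)\le u-hL$, then
$$\max_{j\le k}|x^u_j-x_j|\le e^{-cL^2}.\tag{12}$$
To see this, let $\Delta$ be the sum of the deleted terms and $v^u=\nabla\log(\hat f_n-\Delta)$. Then
$$v-v^u=\frac{\nabla\Delta-v\Delta}{\hat f_n-\Delta},\qquad \hat f_n-\Delta\ge g\ge c\ \text{ on }U.$$
By (11), $s_j=(u-f(x_j))/h\ge L/2+ch(k-j)$. Each deleted point is at distance at least $chs_j$ from $B(x_j,h)$. So (ii) gives $|v-v^u|\le h^{-C}e^{-cs_j^2}$ on that ball.

While the two paths are within $h$, their distance grows at step $j$ by at most a factor $1+Rh$, plus this error. It is therefore bounded by
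$$\sum_{j<k}e^{Rh(k-j)}h^{-C}e^{-cs_j^2}\le e^{-c'L^2}.$$
This is less than $h$, so (12) follows by induction.

*Isolation.* Every heavy point in $B(x_k,hL^2)$ is relevant. By (iv), there is then at most one.

Indeed, let such a point have level $u$, so that $|u-f(x_k)|\le ChL^2$ and $u\in J$. Let $l\le k$ be the first step with $f(x_l)\ge u-hL^3/2$. If $l=0$, then $\zeta_u=x_0$. Otherwise (12) applies up to $l$. In both cases $\zeta_u$ is within $h$ of some $x_j$, $j\le l$, with $f(x_j)\ge u-2hL^3$. By (11), $|x_k-\zeta_u|\le ChL^3$, so the point is within $hL^4$ of $\zeta_u$.

*Tracking.* We have
$$|x_k-\Gamma(f(x_k))|\le C\epsilon_n.\tag{13}$$
By isolation and (iv), the path has come within $hL$ of at most $L^C$ heavy points. By (11), it has spent $O(L/h)$ steps that close to each, and $kh^2\le C$. At all other steps, $|v-\bar v|\le C\epsilon_n$. Gronwall's inequality, comparing (3) with $\dot x=\bar v(x)$, gives (13).

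**Step 3: one encounter.** Suppose the path is regular up to $k$, that $f(x_k)\le u_n$, and that $k$ is the first step at which it is within $hL$ of the heavy point $X_i$. Write $u=w_i$, $a=a_i$ and $\rho=\rho_i$, and let $\nu$ be the direction of $\nabla f(X_i)$. Put
$$\eta=h|\bar v(X_i)|,\qquad z_j=(x_j-X_i)/h,\qquad z'_j=(x^u_j-X_i)/h.$$

Let $\tilde g$ be $\hat f_n$ with $X_i$ alone deleted. By isolation, $\tilde g$ satisfies (i), with $2\epsilon_n$, on the region $|z|\le L^2/2$. In that region,
$$z_{j+1}=z_j+\eta\{F(z_j)+G(z_j)\},\qquad z'_{j+1}=z'_j+\eta\{F(z'_j)+O(e^{-cL^2})\}.$$
Here, with $\tilde g$ and its gradient evaluated at $X_i+hz$,
$$F=\frac{\nabla\log\tilde g}{|\bar v(X_i)|},\qquad G=af(X_i)\,\frac{\nabla K-hK\nabla\log\tilde g}{\tilde g+hA_iK}.$$
Thus $F=\nu+o(1)$ in $C^1$, and $G=a\nabla K+o(1)$ when $a$ is bounded. For every $a$,
$$|G(z)|+\|\nabla G(z)\|\le C_1ae^{-|z|^2/3},\tag{14}$$
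with $C_1$ independent of $R$ and $c_0$.

Go back to step $k'=k-\lceil L^{3/2}/\eta\rceil$, which is nonnegative by (vi) and (11). For $k'\le j<k$ we have $L<|z_j|\le CL^{3/2}$, so $G(z_j)=o(1)$. Hence $z_{k'}=-L^{3/2}(\nu+o(1))$, and (12) applies up to $k'$.

From there the auxiliary path moves with velocity $\nu+o(1)$. It first reaches level $u$ at some step $k_*$, at a point $b=z'_{k_*}$ with $|b|=o(L^{3/2})$ and $b\cdot\nu=o(1)$. This iterate satisfies (9), by (13). Therefore $\xi_u=X_i+hb$ and $|b|=\rho$.

Put $t_j=\eta(j-k_*)$. For $k'\le j\le k_*$,
$$z'_j=b+t_j(\nu+o(1)),\qquad |z'_j|\ge(\rho+|t_j|)/2-1.$$
On $B(z'_j,2)$, the right side of (14) is thus at most $Cae^{-\rho-3|t_j|}$. Since $F$ is $1$-Lipschitz and $e^{2L^{3/2}-cL^2}\to0$, Gronwall's inequality gives
$$|z_j-z'_j|+\sup_{B(z_j,1)}(|G|+\|\nabla G\|)\le C_2ae^{-\rho-|t_j|}+o(1)\tag{15}$$
for $k'\le j\le k_*$, as long as the right side is at most $1$. The constant $C_2$ is also independent of $R$ and $c_0$. There are two cases.

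*The point is not strong.* For small $c_0$, the right side of (15) is below $1/5$ up to step $k_*$. Afterwards, as long as $|G|\le1/5$, the velocity is within $1/4$ of $\nu$. This gives $|z_j|\ge(\rho+t_j)/3-2$, and then (14) gives $|G|+\|\nabla G\|\le Cc_0\le1/5$ on $B(z_j,1)$. By induction, the path continues until $t_j\ge L^{3/2}$ with no bad step.

*The point is strong.* Now $(a,\rho)\in\mathcal Q$. Along any subsequence on which $(a,b,\nu)$ converges, every locally uniform limit of the polygon $t_j\mapsto z_j$ solves (5). By (15), the limit satisfies $z(t)-b-t\nu\to0$ as $t\to-\infty$, so it is $z_{a,b}$. Hence the path is within $o(1)$ of this orbit on each fixed interval $[-T,T]$. For large $T$, (15) also shows that no step with $t_j<-T$ is bad.

If $(a,\rho)\in\mathcal C$, the path enters a small ball around the sink. Near the boundary of that ball, $F+G$ points strictly inward, and the steps have length $o(1)$. So the path never leaves the ball, and we say that it is *captured*.

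If $(a,\rho)\in\mathcal E$, choose $H$ so that the bound (14) is at most $1/5$ on $\{z\cdot\nu\ge H\}$. By compactness of $\mathcal Q\cap\mathcal E$, we can choose $T$, depending only on $\mathcal Q$, with $z_{a,b}(T)\cdot\nu\ge H+2$. After time $T$, the path continues until $t_j\ge L^{3/2}$ with no bad step.

Thus an encounter ends in capture exactly when $X_i$ is a trap. For the other encounters, there is a constant $R_0$, independent of $R$, with the following properties. The bound $|v|+h\|\nabla v\|\le R_0$ holds on each $B(x_j,h)$. There are at most $R_0/h$ bad steps, and none unless $X_i$ is strong. The encounter ends at level at least $u+chL^{3/2}$, so by (11) a regular path cannot return to $B(X_i,hL)$.

**Step 4: proof of the claim.** Between encounters, (i) shows that no step is bad and that $|v|+h\|\nabla v\|\le R_0$, after enlarging $R_0$. Take $R=(m_0+1)R_0$. By induction, using Step 3 and (13), the path either is captured or remains regular until it reaches level $u_n$. In the first case, its destination is within $o(1)$ of $\Gamma[u_0,u_n]$. In the second, it passes within $o(1)$ of $\Gamma(u_n)$.

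If there is no trap, the second case occurs. Conversely, suppose that the second case occurs and that $X_i$ is a trap. By Step 3, the path does not come within $hL$ of $X_i$ before reaching level $u_n$.

By (vi), there is a first step $k>0$ with $f(x_k)\ge w_i-2hL$. By isolation and (iv), no heavy point other than $X_i$ can lie in $B(x_k,hL^2)$. By (12), $|x_k^{w_i}-x_k|\le e^{-cL^2}$. Both paths then move with velocity $\bar v(x_k)+o(1)$ for the next $O(L/h)$ steps. The auxiliary path reaches level $w_i$ at a point satisfying (9), and the true path passes within $o(hL)$ of this point $\xi_{w_i}$. But $|X_i-\xi_{w_i}|=O(h)$ by (v), a contradiction. This proves the claim.

**Step 5: the path cannot descend.** Fix $u\ge u_0$ and a small $\theta>0$. We show that if $f(x_k)\ge u-\theta$, the polygon after $x_k$ stays in $\{f>u-2\theta\}$.

Otherwise, let $y$ be its first point of level $u-2\theta$. The polygon joins $y$ to the boundary of $B(y,hL^2/2)$. By (iii), the balls of radius $hL$ around heavy points cannot cover this piece. So the piece contains a point where $\hat f_n=u-2\theta+o(1)$. This contradicts (4), because $\hat f_n(x_k)\ge g(x_k)\ge u-\theta-o(1)$.

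For (a) and (b), apply the claim with $u_n=u<f(M)$ fixed. Write $\Lambda(u)=\lambda\sigma\int_{u_0}^u\kappa$ in (b) and $\Lambda(u)=0$ in (a). With limiting probability $1-e^{-\Lambda(u)}$, the event $\Omega_n$ fails and the destination is near $\Gamma[u_0,u]$. On $\Omega_n$, the destination lies in the component of $\{f>u-2\theta\}$ that contains $M$.

These components shrink to $M$ as $u\uparrow f(M)$ and $\theta\downarrow0$. So the distance from the destination to $\gamma[0,\ell]$ tends to zero in probability. Its level has limiting survival function $e^{-\Lambda(u)}$ for $u_0\le u<f(M)$. The substitution $du=|\nabla f|\,ds$ gives (a) and (b).

For (c), apply the claim with $u_n=u_0+s/\lambda_n$. Then $\Lambda=s\sigma\kappa(u_0)$, and the arc $\Gamma[u_0,u_n]$ shrinks to $x_0$. Let $s\to\infty$. □

## C Proof for Theorem 4

We use two inequalities for independent summands $Z_i$ and $1\le r\le2$. For centered real variables, $\mathbb E|\sum Z_i|^r\le2\sum\mathbb E|Z_i|^r$ [14]. For variables in a separable Banach space [15, Theorem 2.1],
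$$\mathbb E\Big|\,\big\|\textstyle\sum Z_i\big\|-\mathbb E\big\|\sum Z_i\big\|\,\Big|^r\le C_r\sum\mathbb E\|Z_i\|^r.\tag{16}$$
The second also holds for seminorms, by passing to the quotient.

Suppose $\delta_n\le1$. Then $\pi_n=(h\delta_n)^\alpha$ and $N\ge h^{-4}$, so (H) holds. By Lemma 5, $\hat f_n\ge c$ on any fixed compact subset of $\{f>0\}$, with probability tending to one.

**Step 1: noise along the population path.** Put $\phi=\hat f_n-\mathbb E\hat f_n$ and
$$[\phi]_x=\max_{|\beta|\le2}\,\sup_{B(x,h)}h^{|\beta|-2}|D^\beta\phi|.$$
Let $\bar x_0=x_0$ and $\bar x_{k+1}=\bar x_k+h^2\bar v(\bar x_k)$, where $\mathsf{dest}(x_0)=M$. Let $k_1$ be the first step with $|\bar x_k-M|\le h/2$. For $m=0,1,\dots$, define
$$\Sigma_m=\sum_{j<k_1,\ m\le jh^2<m+1}h^2[\phi]_{\bar x_j}.$$
We show that
$$\sup_x\mathbb E[\phi]_x\le C\delta_n,\qquad\mathbb E\max_m\Sigma_m\le C\delta_n.\tag{17}$$

Put $W=Y/(Nh^2)$. When $\alpha=2$, the bound
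$$N\sup_x\mathbb E(W^r\mid X=x)\le C\delta_n^r\tag{18}$$
holds with $r=2$. When $\alpha<2$, we have $N\,\mathbb P(W>w\mid X)\le C(\delta_n/w)^\alpha$. So (18) holds for $W1\{W\le\delta_n\}$ with $r=2$, and for $W1\{W>\delta_n\}$ with any $r\in(1,\alpha)$. By the triangle inequality we may treat these two parts separately, and so assume (18).

By [14], $\mathbb E|h^{|\beta|-2}D^\beta\phi(x)|\le C_\beta\delta_n$ for every $\beta$ and $x$. The Sobolev embedding $W^{d+1,1}\subset C^0$ on the rescaled ball gives the first bound in (17). Hence $\mathbb E\Sigma_m\le C\delta_n$.

Now $\Sigma_m$ is a seminorm of a sum of independent functions. Before centering, the $i$th function has seminorm at most $CW_i\,\omega_m(X_i)$, where
$$\omega_m(y)=\sum_jh^2e^{-|y-\bar x_j|/h}$$
and $j$ runs over window $m$. Clearly $\int\omega_m\le Ch^d$.

Let $r_m\ge h/2$ be the distance to $M$ at the start of a nonempty window. After a bounded number of windows, the path is in a neighborhood of $M$ where $\nabla^2\log f$ is negative definite. There each step multiplies $|\bar x_j-M|$ by a factor in $[1-Ch^2,1-ch^2]$. In the earlier windows, each step raises $f$ by at least $ch^2$.

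In every window, therefore, a Lipschitz function increases by at least $ch^2r_m$ per step. This gives $\sup\omega_m\le Ch/r_m$. By (16) and (18),
$$\mathbb E|\Sigma_m-\mathbb E\Sigma_m|^r\le C\delta_n^r\,(h/r_m)^{r-1}.$$
The $r_m$ eventually decrease geometrically, so these bounds sum to at most $C\delta_n^r$. This proves (17).

**Step 2: proof of (a).** The biases of $\hat f_n$ and $\nabla\hat f_n$ are $O(h^2)$. Hence $|v-\bar v|\le C(h[\phi]_{\bar x_j}+h^2)$ on $B(\bar x_j,h)$. On that ball, the map $x\mapsto x+h^2\bar v(x)$ has Lipschitz constant at most $1+Ch^2$, and at most $1-ch^2$ once $jh^2\ge C$. By induction, for $k\le k_1$,
$$|x_k-\bar x_k|\le C\sum_{j<k}e^{-c(k-j)h^2}h^2\big(h[\phi]_{\bar x_j}+h^2\big)\le Ch\big(h+\max_m\Sigma_m\big),\tag{19}$$
provided the last expression is at most $h$. By (17), the path enters $B(M,h)$ with probability tending to one.

On this ball, $\nabla v=\nabla^2\log f(M)+o_P(1)$. Also $|v(M)|=O(h^2)+O_P(h\delta_n)=o_P(h)$. So, with probability tending to one, (3) maps the ball into itself and contracts it by a factor $1-ch^2$. Its unique fixed point $\hat M$ is a mode of $\hat f_n$. It does not depend on $x_0$, and $|\hat M-M|\le C|v(M)|$.

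To start from $X_1$, condition on $(X_1,Y_1)$. This observation adds $O(Y_1/(Nh^2))=o(1)$ to $[\phi]_x$, uniformly in $x$, so the argument is unchanged. Almost surely $f(X_1)>0$ and $\mathsf{dest}(X_1)$ is a mode, because the stable manifolds of the other critical points are null. By dominated convergence, the probability that the two clusterings disagree on the pair $(X_1,X_2)$ tends to zero. This probability is the expected fraction of disagreeing pairs.

**Step 3: proof of (b).** Here $\bar v(x)=-x$. Fix a unit vector $\nu$. Suppose two observations lie at $\pm2h\nu$ and have $W=af(0)$, and let $\phi$ refer to the remaining observations. On bounded sets in the variable $z=x/h$, (3) is an Euler scheme with step $h^2$ for
$$\dot z=-z+a\nabla K_2(z),\qquad K_2(z)=K(z-2\nu)+K(z+2\nu),\tag{20}$$
with an error $O([\phi]_{hz})+o(1)$ in the field.

Put $\psi(s)=s^{-1}\partial_sK_2(s\nu)$. Then $\psi(1)>0$, and $\psi<0$ on $[2,\infty)$. Choose $1/a\in(0,\psi(1))$ to be a regular value of $\psi$, and let $s_*>1$ be the largest solution of $\psi(s)=1/a$. On the axis, (20) moves every $s>s_*$ down to $s_*$. The orthogonal component satisfies $\dot z_\perp=-(1+aK_2)z_\perp$. So $s_*\nu$ is a sink, and its basin contains the $\theta$-neighborhood of the ray $[s_*,\infty)\nu$ for some $\theta\in(0,1)$.

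Stop the population path when it reaches radius $Hh$. The two special observations add at most $Cae^{-cH^2}$ to each stopped sum $\Sigma_m$. Fix $H$ large, and let $V$ be the open ball of radius $\theta/(10H)$ around $\nu$.

If $\max_m\Sigma_m$ is small, (19) brings the path from $x\in V$ into $B(H\nu,\theta/2)$, in the variable $z$. The closure of this ball is a compact subset of the basin of $s_*\nu$. If also $\sup_{|z|\le H+1}[\phi]_{hz}$ is small, the path therefore ends in $B(s_*\nu,1/2)$. Likewise, the path from $x'\in-V$ ends in $B(-s_*\nu,1/2)$. These conclusions persist when the values of $(X/h,W)$ for the two special observations range over small fixed boxes.

By (17) and a finite covering of $\{|z|\le H+1\}$, we can choose $\delta$ so small that the other $n-2$ observations meet all these requirements with probability at least $1/2$. The number of observations in each box is binomial, and its mean tends to a positive multiple of $\delta^\alpha$.

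Let $Z$ count the pairs, one from each box, for which the remaining observations meet the requirements. Then $\mathbb EZ\ge c$ and $\mathbb EZ^2\le C$. By the Cauchy–Schwarz inequality, $\mathbb P(Z>0)\ge c^2/C$. On this event the two destinations differ. □
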